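\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\alg}{\textsc{MarginAttack}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\relu}{ReLU}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Global Convergence and Sharp Rates for a Zero-Confidence\\ Adversarial Attack on Nonsmooth Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-confidence attack searches for the misclassified point closest to a given input. The \alg{} algorithm of Zhang et al.\ does so by alternating a restoration move and a projection move. Its known guarantee is local, has no rate, and excludes optima that lie on a kink of the decision boundary. We prove that on every ReLU network, for every input and from any start near the boundary, the $\ell_2$ iterates converge to a stationary point, and that every strict local optimum attracts them. No differentiability, convexity or constraint qualification is needed. With steps of order $k^{-\nu}$, $0<\nu<1$, the error is $O(k^{-\nu})$, and this order is sharp. With a cyclic schedule, the same moves converge linearly for almost every input. Analogous results hold for $\ell_\infty$ and $\ell_1$ when the moves follow the gradient rather than its sign, and we show that the sign direction fails. Convergence at rate $O(k^{-\nu})$ extends to networks that also have analytic layers.
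\end{abstract}

\section{Introduction}

The margin of an input is the size of the smallest perturbation that changes the label a classifier assigns to it. Attacks that try to compute it are called zero-confidence or minimum-norm attacks. They minimize a norm under a constraint that is neither convex nor smooth, and they can usually afford only a few gradient evaluations per iteration.

\alg{} \citep{zhang2019} is one of the few such attacks with a convergence theorem aimed at nonsmooth networks. It alternates a restoration move toward the decision boundary with a projection move toward the input. The theorem states that the iterates converge to a local optimum $x^*$ after entering a neighborhood of it, under nine assumptions. Among other things, the constraint must be differentiable at $x^*$, the restoration direction must be Lipschitz at $x^*$, and a convexity-type inequality must hold. For a ReLU network the direction takes finitely many values, so it must be constant near $x^*$. Under the $\ell_2$ norm, the theorem therefore applies only when the boundary is a hyperplane near $x^*$. Closest points often lie on kinks instead (Section~\ref{sec:kinks}).

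This paper removes the restriction and strengthens the conclusion. For piecewise affine networks we drop every regularity assumption on the constraint, allow all restoration step sizes in $(0,2)$, and replace the start near an optimum by a start near the boundary. We prove that the whole sequence converges and find its sharp rate. We also show that a change of schedule alone gives linear convergence. The main tool is an exact Lyapunov function. It is unchanged by moves along the constraint gradient, whatever their sign, and it never increases under moves toward the input.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} describes the algorithm and states the guarantees. Section~\ref{sec:examples} gives examples that mark their limits, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

\section{Related Works}
\label{sec:related}

Minimum-norm attacks include DeepFool \citep{moosavi2016}, the Carlini--Wagner attack \citep{carlini2017}, FAB \citep{croce2020} and FMN \citep{pintor2021}. The convergence results for HopSkipJump \citep{chen2020} and SuperDeepFool \citep{abdollah2024} assume a differentiable classifier. The closest result to ours is Theorem~1 of \citet{zhang2019}, whose algorithm descends from the gradient projection method of \citet{rosen1961}. We know of no convergence rate for any of these attacks at a kink.

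In nonsmooth optimization, limit points of bounded subgradient sequences on tame functions are critical \citep{davis2020,bolte2021}. \citet{lai2025} prove convergence of the whole sequence for steps of order $1/k$. \citet{chzhen2026} bound an averaged squared stationarity measure after $K$ steps by $O(K^{-2/(3R+8)})$, where $R$ can be as large as the dimension. \citet{grimmer2023} bound the cost of approximate Goldstein stationarity under Lipschitz constraints. Linear or nearly linear rates are known near minimizers, for sharp weakly convex functions \citep{davis2018} and for Goldstein-type methods under quadratic growth and further structure \citep{davisjiang2022,lewis2026}. These works treat other algorithms, and mostly broader classes of functions. Our rates are for the iterates themselves, have a dimension-free exponent, and need no start near a minimizer. Unlike the complexity bounds above, they are asymptotic.

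Several of our tools have precedents. Induction over intersections of hyperplanes comes from the study of products of projections \citep{aharoni1984,meshulam1996,gunturk2019}. Our Lyapunov function was suggested by the convex set that \citet{dupuis1991} use for the Skorokhod problem. Following the iterates through their projections on nearby strata is also central to \citet{lai2025} and \citet{chzhen2026}. Appendix~\ref{app:analytic} uses the limiting-curve method of \citet{benaim2005}, a genericity argument in the spirit of \citet{dil2016}, and the tangent--normal splitting of \citet{ddj2021}.

\section{The Algorithm and Its Guarantee}
\label{sec:alg}

We write $\n{\cdot}$ for the Euclidean norm. The input is $x_0\in\R^n$ and the iterates are $x_1,x_2,\dots$. A statement holds for \emph{late} $k$ if it holds for all $k$ beyond a threshold, which may depend on the run.

\subsection{Problem Formulation}

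Let $c(x)$ be the logit of the true class minus the largest other logit, possibly with an offset, and suppose $c(x_0)>0$. The attack problem is
\begin{equation}
\min_x\ d(x-x_0)\quad\text{s.t.}\quad c(x)\le0. \label{eq:problem}
\end{equation}
Here $d$ is the $\ell_2$ norm or a \emph{polyhedral} norm $d(x)=\max_{w\in\mathbb W}w^Tx$ with $\mathbb W$ finite, such as $\ell_\infty$ or $\ell_1$.

We assume that finitely many closed regions $\mathbb A_i$ cover $\R^n$, and that $c$ agrees on $\mathbb A_i$ with a smooth function $c_i:\R^n\to\R$, called a \emph{piece}. A piece is \emph{active} at $x$ if $x\in\mathbb A_i$. The symbol $\nabla c(x)$ denotes the gradient of any active piece, and the choice may change from call to call. This models backpropagation with any of the usual tie-breaking rules. Networks built from affine layers, ReLU and max-pooling have affine pieces. Adding sigmoid, GELU, softmax or regularized normalization layers gives real-analytic pieces.

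A point $x^*$ is \emph{stationary} if $c(x^*)=0$ and, for some real $\lambda_i$,
\begin{equation}
0\in\partial d(x^*-x_0)+\sum_{i\text{ active at }x^*}\lambda_i\nabla c_i(x^*). \label{eq:stationary}
\end{equation}

\subsection{The \alg{} Procedure}

Put $s(x)=\nabla c(x)/\n{\nabla c(x)}$. Each iteration has two moves.

\textbf{Restoration Move:}
\begin{equation}
z_k=x_k-\alpha_k\,c(x_k)\,\nabla c(x_k)/\n{\nabla c(x_k)}^2. \label{eq:restore}
\end{equation}

\textbf{Projection Move:}
\begin{equation}
x_{k+1}=z_k-\beta_ka_kw_k-\beta_kb_k\,s(z_k). \label{eq:project}
\end{equation}
For $\ell_2$, $w_k=(z_k-x_0)/\n{z_k-x_0}$. For a polyhedral norm, $w_k$ is any element of $\mathbb W$ with $w_k^T(z_k-x_0)=d(z_k-x_0)$. A term that would divide by a zero gradient is omitted. The parameters may depend on the history of the run.

For $\ell_2$ these are exactly the moves of \citet{zhang2019}, and their tangential design is $b_k=-a_kw_k^Ts(z_k)$. For $\ell_\infty$ they use $\operatorname{sign}(\nabla c)$ as the direction in both moves. We keep the gradient direction, for the reason given in Section~\ref{sec:sign}.

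\subsection{How the Analysis Works}

Near a kink the iterates zigzag, and the distance to $x_0$ is not monotone. For affine pieces, however, every move along $\nabla c$ is perpendicular to a nearby hyperplane $\{c_i=0\}$. We snap each iterate to a nearby intersection of such hyperplanes, favoring intersections of low dimension. The snapped point does not react to perpendicular moves. It reacts only to the term $-\beta_ka_kw_k$, and an exchange argument shows that this reaction is monotone.

\subsection{The Convergence Guarantee}

\begin{theorem}\label{thm:main}
Let $d$ be the $\ell_2$ norm or a polyhedral norm. Fix positive constants $m_\alpha\le1$, $m_a$, $M_a$, $M_b$ and $D$. There are $\eta,C,\gamma>0$, depending only on these constants, the pieces and regions of $c$, $x_0$ and $d$, such that the following holds. Assume:
\begin{enumerate}
\item \emph{(Affine Pieces)} every $c_i$ is affine;
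\item \emph{(Restoration Step Size)} $m_\alpha\le\alpha_k\le2-m_\alpha$;
\item \emph{(Bounded Coefficients)} $m_a\le a_k\le M_a$ and $|b_k|\le M_b$;
\item \emph{(Slowly Varying Projection Step Size)} $0<\beta_k\le\eta$, $|\beta_{k+1}/\beta_k-1|\le\eta$ and $\sum_k\beta_k=\infty$;
\item \emph{(Start near the Boundary)} $|c(x_1)|\le\eta$ and $\n{x_1-x_0}\le D$.
\end{enumerate}
Then there is a stationary point $x^*$ with these properties.
\begin{enumerate}
\item[(a)] If $\beta_k\to0$, then $x_k\to x^*$.
\item[(b)] If $\beta_k=\beta/(k+k_0)^\nu$ with $0<\nu<1$ and $k_0\ge0$, then $\n{x_k-x^*}\le C\beta_k$ for late $k$. For polyhedral $d$, this holds whenever $\beta_k$ is nonincreasing and tends to $0$.
\item[(c)] For every schedule allowed by assumption 4, and for late $k$,
\begin{align*}
|d(x_k-x_0)-d(x^*-x_0)|+|c(x_k)|&\le C\beta_k &&\text{(polyhedral $d$)},\\
\n{x_k-x^*}&\le C\beta_k+\exp\Big(-\gamma\sum_{j<k}\beta_j\Big) &&(\ell_2).
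\end{align*}
The second bound requires $x_0$ to avoid a finite union of proper affine subspaces that depends only on the pieces.
\item[(d)] Let $\bar x$ be a strict local optimum of \eqref{eq:problem} with $\n{\bar x-x_0}<D$. If $\n{x_1-\bar x}+\sup_k\beta_k$ is small enough, then (a)--(c) hold with $\bar x$ in place of $x^*$.
\item[(e)] If $c\ge0$ everywhere and all $b_k\ge0$, the multipliers in \eqref{eq:stationary} can be taken nonnegative.
\end{enumerate}
\end{theorem}

Part (c) rewards a schedule that is small at some times and still has a large sum. Let $q=1/(1+\eta)$. In cycle $l=1,2,\dots$, hold $\beta_k=\eta$ for $2^l$ steps, multiply it by $q$ at each of the next $2^l$ steps, and divide it by $q$ at each of the $2^l$ steps after that. At time $k$, report the last iterate at which a cycle reached its smallest step.

\begin{corollary}[Linear convergence]\label{cor:linear}
With this schedule, the errors in (c) at the reported iterate are at most $e^{-\rho k}$ for late $k$, for some $\rho>0$.
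\end{corollary}
\begin{proof}
The schedule satisfies assumption 4. If the reported iterate belongs to cycle $l$, then $2^l\ge k/13$. Its step is $\eta q^{2^l}$, and the earlier steps sum to at least $\eta2^l$. Apply (c).
\end{proof}

For curved pieces we keep one hypothesis from the original analysis. Say that \emph{restoration contracts} on a compact set $\mathbb B\not\ni x_0$ if there are $m>0$ and $\theta\in(0,1)$ such that all active gradients on $\mathbb B$ have norm at least $m$, and $|c(z_k)|\le\theta|c(x_k)|$ whenever $x_k\in\mathbb B$. \citet{zhang2019} obtain this from their assumptions 3, 4 and 7.

\begin{theorem}\label{thm:analytic}
Let the pieces be real-analytic and let $d$ be the $\ell_2$ norm. There is a Lebesgue null set, depending only on the pieces, such that the following holds for every $x_0$ outside it. Suppose that $\alpha_k\in[0,2]$, that assumption 3 holds, that $\beta_k=\beta/(k+k_0)^\nu$ with $0<\nu<1$, $\beta>0$ and $k_0\ge0$, and that restoration contracts on $\mathbb B$.
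\begin{enumerate}
\item[(a)] Every run that stays in $\mathbb B$ converges to a stationary point $x^*$, and $\n{x_k-x^*}=O(k^{-\nu})$.
\item[(b)] If $\bar x\in\operatorname{int}\mathbb B$ is a strict local optimum and $\n{x_1-\bar x}+\beta_1$ is small enough, then the run stays in $\mathbb B$ and $x^*=\bar x$.
\end{enumerate}
\end{theorem}

Three remarks are in order. First, Theorem~\ref{thm:main}(d) is the counterpart of the original theorem. For affine pieces it dispenses with differentiability at the optimum, with the original assumptions 2--5, and with the smallness of $\alpha$. The optimum may lie on any number of kinks, in any position. The choices $\alpha_k=1$ and $\nu=1/2$ of the original $\ell_2$ experiments are allowed.

Second, Theorem~\ref{thm:analytic} dispenses with differentiability at the optimum and with the Lipschitz and convexity assumptions. In exchange it needs analytic pieces and excludes a null set of inputs, so it does not formally contain the original theorem.

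Finally, the constants depend on the angles between the pieces and may be exponential in $n$. Only the exponents are dimension-free. We do not claim that the global margin is found.

\subsection{Additional Implementation Details}

\textbf{Initialization:} Bisection between $x_0$ and any misclassified point gives assumption 5. Polynomial steps satisfy assumption 4 when $\beta$ is small and $k_0$ is large.

\textbf{One-Sided Moves:} Running the algorithm on $\max\{c,0\}$ switches off the gradient terms at misclassified points and leaves \eqref{eq:problem} unchanged. Any misclassified point is then a valid start. With $b_k\ge0$, part (e) makes $x^*$ a KKT point of \eqref{eq:problem}.

\textbf{Box Constraint:} Replace $c$ by the maximum of $c$, $0$ and the violations of the coordinate bounds. The pieces remain affine, so Theorem~\ref{thm:main} applies as stated.

\section{Examples}
\label{sec:examples}

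\subsection{Optima on Kinks}
\label{sec:kinks}

Let $c(x)$ be the largest coordinate of $x$, as can happen in a targeted attack on a linear classifier. The $\ell_2$ optimum is the coordinatewise minimum of $x_0$ and $0$. It lies on a kink whenever $x_0$ has at least two positive coordinates. For $x_0$ uniform in $[-1,1]^n$, this has probability $1-(n+1)2^{-n}$. The next result applies to all these optima, and shows that the rate in Theorem~\ref{thm:main}(b) is sharp for every admissible parameter setting.

\begin{proposition}
In Theorem~\ref{thm:main}(a) with the $\ell_2$ norm, suppose that no gradient active at $x^*$ is a nonzero multiple of $x^*-x_0$. Then $\max\{\n{x_k-x^*},\n{x_{k+1}-x^*}\}\ge\gamma'\beta_k$ for some $\gamma'>0$ and all late $k$.
\end{proposition}
\begin{proof}
Late moves use pieces active at $x^*$. So $w_k$ stays a positive distance from the span of $s(z_k)$, and $\n{x_{k+1}-z_k}\ge2\gamma'\beta_k$. A late restoration move is either trivial or a relaxed projection onto a hyperplane through $x^*$. Hence $\n{z_k-x^*}\le\n{x_k-x^*}$, and the triangle inequality finishes the proof.
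\end{proof}

\subsection{Failure of the Sign Direction}
\label{sec:sign}

Consider the original $\ell_\infty$ moves. They take $s=\operatorname{sign}(\nabla c)$ in \eqref{eq:project} and $z_k=x_k-\alpha c(x_k)s/(\nabla c^Ts)$. The following example adapts the counterexample to sign descent of \citet{karimireddy2019}.

\begin{proposition}
Let $\alpha=1$, $b_k=b\ge0$ and $a_k=1+b$. There is a convex $c$ with a single ReLU for which Theorem~\ref{thm:main}(d) fails under the sign direction.
\end{proposition}
\begin{proof}
Write $x=(t,u,v)$, and let $x_0=0$, $A=4+3b$ and
\[
c(x)=1+At-u+2v+3\relu(u-v)=1+At+\tfrac12(u+v)+\tfrac32|u-v|.
\]
The unique optimum is $-(1,1,1)/(A+1)$. Start at $x_1=(-r,-\rho,-\rho)$ with $Ar+\rho=1$ and $0<\rho<r$. Such points come arbitrarily close to the optimum. Let $\beta_k$ be nonincreasing.

As long as $-t>\max\{|u|,|v|\}$, we have $w_k=(-1,0,0)$ and $s=(1,\pm1,\mp1)$, so $u+v$ is constant. A projection move raises $c$ by an amount between $(A-3b)\beta_k$ and $(A+3b)\beta_k$. A restoration move sends $c\ge0$ into $[0,6c/(A+3)]\subset[0,6c/7]$. Thus $0\le c=O(\beta_1)$. Each move changes $u-v$ by $O(\beta_1)$, and against its sign when it is nonzero, so $|u-v|=O(\beta_1)$. The formula for $c$ then gives $t=-r+O(\beta_1)$. For small $\beta_1$, induction keeps the whole run within $O(\beta_1)$ of $x_1$, and so away from the optimum.
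\end{proof}

\subsection{Limits That Are Not Local Optima}

Let $c(t,u,v)=\max\{t,u\}-\relu(v)$ and $x_0=(1,1,0)$, with the $\ell_2$ norm and vanishing steps. If $v<0$ at the start, it stays negative, and the run is also a run on $\max\{t,u\}$. By Theorem~\ref{thm:main}(d), it converges to $0$ if it starts nearby with small steps. Yet $(\epsilon,\epsilon,\epsilon)$ is feasible and closer to $x_0$ for small $\epsilon>0$. So ``stationary'' cannot be replaced by ``locally optimal'' in Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

The two moves of \alg{} converge on every piecewise affine network, including at kinks. Under polynomial schedules the error has the order of the step size. Under a cyclic schedule it decays geometrically, for almost every input in $\ell_2$, and in value for polyhedral norms. Two questions remain open here: whether the constants can be made polynomial for natural classes of networks, and whether some schedule gives linear convergence for curved pieces.

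\appendix
\section*{Appendix}

\section{Proving Thm.~\ref{thm:main}}

Translate so that $x_0=0$. The positive constants $C$ and $\gamma$ may change from line to line. They depend on neither $\eta$ nor the run, and we reduce $\eta$ finitely many times. Let $m$ and $M$ be the smallest and largest norms of the nonzero gradients $\nabla c_i$. Then $c$ is $M$-Lipschitz. A projection move has length at most $L\beta_k$ for a constant $L$.

Let $\mathcal H$ be the family of hyperplanes $\{c_i=0\}$, for nonconstant $c_i$. For polyhedral $d$, add the \emph{walls} $\{(w-w')^Tx=0\}$, for $w\ne w'$ in $\mathbb W$. A \emph{flat} is a nonempty intersection of members of $\mathcal H$, including $\R^n$ itself. For a flat $F$, let $T_F$ be the orthogonal projector onto its direction space, and let $p_F$ be its point nearest to $0$. Define the finite sets
\[
\mathbb P=\{p_F\},\qquad \mathbb V=\{w^Tp_F:\ w\in\mathbb W,\ T_Fw=0\}.
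\]
Fix $\sigma>0$ such that distinct points of $\mathbb P$ are at least $2\sigma$ apart. The first lemma is a form of the bound of \citet{hoffman1952}.

\begin{lemma}\label{lem:hoffman}
For a finite family of hyperplanes there is $\kappa\ge1$ such that, for all small $r$ and all $x$, any members lying within $r$ of $x$ have a common point within $\kappa r$ of $x$.
\end{lemma}
\begin{proof}
Each subfamily is a linear system. If it is inconsistent, its residual is bounded away from zero. Otherwise the pseudoinverse bounds the distance to its solution set by a multiple of the residual.
\end{proof}

\begin{lemma}\label{lem:feasible}
Let $\mu_0=|c(x_1)|+\sup_k\beta_k$. The quantity $|c(x_k)|+\n{z_k-x_k}+\n{x_{k+1}-x_k}$ is at most $C\mu_0$ for all $k$, and at most $C\beta_k$ for late $k$.
\end{lemma}
\begin{proof}
Since $\n{z_k-x_k}\le2|c(x_k)|/m$, it suffices to bound $|c(x_k)|$. A restoration move with a nonconstant piece is a relaxed projection onto its hyperplane. So for every point $p$ of that hyperplane,
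\begin{equation}
\n{z_k-p}^2\le\n{x_k-p}^2-m_\alpha c(x_k)^2/M^2. \label{eq:fejer}
\end{equation}

Consider a window $i\le k\le i+T$. Let $B$ be its largest step size, and suppose that $E=|c(x_i)|+TB$ is small. Let $G_k$ be the intersection of the hyperplanes used by restoration moves $i,\dots,k-1$, and let $\delta_k=\dist(x_i,G_k)$. Thus $\delta_i=0$. If $G_k\ne\emptyset$, apply \eqref{eq:fejer} at its point nearest to $x_i$. This gives $\n{x_k-x_i}\le2\delta_k+LTB$, and hence $|c(x_k)|\le C(\delta_k+E)$. The next hyperplane is therefore within $C(\delta_k+E)$ of $x_i$. By Lemma~\ref{lem:hoffman}, $G_{k+1}\neq\emptyset$ and $\delta_{k+1}\le C(\delta_k+E)$.

The flat $G_k$ changes at most $n$ times, so this recursion is needed at most $n$ times. Consequently there is $p\in G_{i+T}$ such that, throughout the window,
\begin{equation}
\n{x_k-p}+|c(x_k)|\le C_1E. \label{eq:window}
\end{equation}
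Both $C_1$ and the required smallness of $E$ are independent of $T$.

For small $E$, a constant piece used in the window must be identically zero, so \eqref{eq:fejer} holds for those moves too. Each projection move raises $\n{\cdot-p}^2$ by at most $2LBC_1E$. Summing gives $\sum_{k=i}^{i+T-1}c(x_k)^2\le C_2^2E^2$, with $C_2$ independent of $T$.

Fix $T>1+16C_2^2$, and take $\eta$ so small that $\beta_k$ varies by a factor of at most $2$ on a window. Then some $j$ with $i<j<i+T$ has $|c(x_j)|\le E/4$. Therefore
\[
|c(x_j)|\le\max\{|c(x_i)|,\,T\sup_k\beta_k\},\qquad
\frac{|c(x_j)|}{\beta_j}\le\frac12\,\frac{|c(x_i)|}{\beta_i}+T.
\]
Start at $i=1$ and repeat with $j$ in place of $i$. The first inequality keeps $E\le C\mu_0\le C\eta$. The second gives $|c(x_i)|\le3T\beta_i$ at late window starts. Now \eqref{eq:window} covers the indices in between.
\end{proof}

We next define the snap at a small scale $r>0$. Put $r_F=(2\kappa)^{\operatorname{codim}F}r$ and $K=(2\kappa)^n$. The \emph{snap} of $x$ is the pair $(y,F)$, with $F$ a flat and $y\in F$, that minimizes
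\[
\n{x-y}^2-r_F^2.
\]
Ties are broken by a fixed order on the flats. Put $\Phi(x)=\n y^2-r_F^2$. A move $x\to x'$ is \emph{normal} if $x'-x$ is perpendicular to some $H\in\mathcal H$ that lies within $r$ of both points.

\begin{lemma}\label{lem:snap}
For any finite family of hyperplanes and all small $r$, the snaps $(y,F)$ of $x$ and $(y',F')$ of $x'$ satisfy the following.
\begin{enumerate}
\item[(i)] $\n{x-y}\le r_F\le Kr$, and every hyperplane of the family within $r_F$ of $x$ contains $F$.
\item[(ii)] If $x\to x'$ is normal, then $(y',F')=(y,F)$.
\item[(iii)] If $x'=x-\tau w$ with $\tau>0$, then $w^Ty'\le w^Ty-\frac\tau2\n{T_Fw}^2$.
\item[(iv)] If $x'=(1-\tau)x$ with $0<\tau\le1$, then $\Phi(x')\le\Phi(x)-\tau\n{y-p_F}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Comparison with $(x,\R^n)$ gives the first claim. Suppose that $H\not\supset F$ is within $r_F$ of $x$. By Lemma~\ref{lem:hoffman}, $F\cap H$ is nonempty and within $\kappa r_F$ of $x$. Its codimension is larger by one, so its objective value is at most $\kappa^2r_F^2-4\kappa^2r_F^2<-r_F^2$. This contradicts minimality. The argument applies to every minimizing pair.

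(ii) By (i), all minimizing pairs for $x$ and for $x'$ lie in $H$. For $y\in H$, the difference $\n{x-y}^2-\n{x'-y}^2$ does not depend on $y$. So the minimizers coincide.

(iii) Let $\Delta=x'-x$. The projection of $x'$ onto $F$ is $y+T_F\Delta$. Minimality at $x$ and at $x'$ therefore gives
\begin{align}
\n{x-y}^2-r_F^2&\le\n{x-y'}^2-r_{F'}^2, \label{eq:ex1}\\
\n{x'-y'}^2-r_{F'}^2&\le\n{x'-y}^2-r_F^2-\n{T_F\Delta}^2. \label{eq:ex2}
\end{align}
Their sum is $2\Delta^T(y'-y)\ge\n{T_F\Delta}^2$, which is (iii).

(iv) Add $1-\tau$ times \eqref{eq:ex1} to \eqref{eq:ex2}. The inner products cancel and leave $\tau\Phi(x')\le\tau\Phi(x)-\tau^2\n{T_Fx}^2$. Finally, $T_Fx=y-p_F$.
\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that $|c(x_k)|+\beta_k\le\mu$ for $i\le k\le j$, where $\mu\le C\eta$ and $j\le\infty$. Take $r$ to be a sufficiently large constant times $\mu$, and let $(y_k,F_k)$ be the snap of $x_k$. Then for $i\le k<j$,
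\begin{align}
\Phi(x_{k+1})&\le\Phi(x_k)-\tau_k\n{y_k-p_{F_k}}^2, \quad \tau_k=\beta_ka_k/\n{z_k}, &&(\ell_2),\label{eq:l2}\\
d(y_{k+1})&\le d(y_k)-\tfrac12\beta_ka_k\n{T_{F_k}w_k}^2,\quad d(y_k)=w_k^Ty_k, &&\text{(polyhedral)}.\label{eq:poly}
\end{align}
In both cases $d(x_k)\le d(x_i)+C\mu$. In particular the run is bounded by a constant, and $\gamma\beta_k\le\tau_k\le C\beta_k$.
\end{lemma}
\begin{proof}
Split the iteration as $x_k\to z_k\to z_k'\to x_{k+1}$, where $z_k'=z_k-\beta_ka_kw_k$. These four points are within $C\mu$ of each other and of the hyperplanes used. So the first and last moves are normal or trivial, and they preserve the snap. Since $c(0)>0$ and $|c(z_k)|\le C\mu$, we have $\n{z_k}\ge\gamma$.

For $\ell_2$, $z_k'=(1-\tau_k)z_k$ with $\tau_k\le C\beta_k<1$. Lemma~\ref{lem:snap}(iv) gives \eqref{eq:l2}.

For polyhedral $d$, let $(y,F)$ be the snap of $z_k$ or of $z_k'$. We claim that $w_k^Ty=d(y)$. If not, some $w\in\mathbb W$ has $(w-w_k)^Ty>0\ge(w-w_k)^Tz_k$, so the corresponding wall meets the segment $[z_k,y]$. This segment lies within $r_F$ of the point being snapped. By Lemma~\ref{lem:snap}(i) the wall contains $y$, a contradiction. Now Lemma~\ref{lem:snap}(iii) gives \eqref{eq:poly}.

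The remaining claims follow from monotonicity, $\n{x_k-y_k}\le Kr$ and Lemma~\ref{lem:feasible}.
\end{proof}

For polyhedral $d$, call step $k$ \emph{critical} at scale $r$ if $T_{F_k}w_k=0$. At a critical step $d(y_k)\in\mathbb V$. Every other step lowers $d(y_k)$ by at least $\gamma\beta_k$.

\begin{lemma}\label{lem:settle}
For $i\ge1$ let $\mu_i=\sup_{k\ge i}(|c(x_k)|+\beta_k)$. The late iterates lie in a ball of radius $C\mu_i$. For $\ell_2$, its center can be taken to be a point $p\in\mathbb P$. For polyhedral $d$, there is $v\in\mathbb V$ with $|d(x_k)-v|\le C\mu_i$ for late $k$. Neither $p$ nor $v$ depends on $i$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:descent} with $\mu=\mu_i\le C\mu_0$, and put $R=Kr$. We may assume that each iteration from $i$ on has length at most $R$.

For $\ell_2$, $\Phi$ is bounded below. By \eqref{eq:l2}, the sum of $\beta_k$ over those $k$ with $\dist(x_k,\mathbb P)\ge2R$ is finite. By Lemma~\ref{lem:feasible}, these iterations have finite total length. Since $\sum\beta_k=\infty$, infinitely many other indices occur. Hence $\dist(x_k,\mathbb P)\le4R$ for late $k$. When $9R<2\sigma$, the nearby point of $\mathbb P$ cannot change.

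For polyhedral $d$, infinitely many steps are critical. So the nonincreasing sequence $d(y_k)$ equals a constant $v\in\mathbb V$ from some index $j$ on. The hyperplane $\{w_k^Tx=v\}$ then contains $y_k$, and the move $z_k\to z_k'$ is perpendicular to it. Enlarge $\mathcal H$ by all the hyperplanes $\{w^Tx=v'\}$ with $0\ne w\in\mathbb W$ and $v'\in\mathbb V$. At scale $Cr$, every move from $j$ on is normal for this family. The new snap is therefore constant, and
\begin{equation}
\operatorname{diam}\{x_k:k\ge j\}\le C\mu_i. \label{eq:diam}
\end{equation}
Independence of $i$ holds because $\mathbb P$ and $\mathbb V$ are finite and $\mu_i\le C\eta$.
\end{proof}

\begin{lemma}\label{lem:stationary}
For $\ell_2$, the point $x^*=p$ is stationary. For polyhedral $d$, there is a stationary $x^*$ with $d(x^*)=v$, and if $\beta_k\to0$ we may take $x^*=\lim x_k$. In both cases part (e) holds.
\end{lemma}
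\begin{proof}
If $\beta_k\to0$, then $\mu_i\to0$, so the limit exists by Lemma~\ref{lem:settle}. Let $I$ be the set of pieces used infinitely often. Sum \eqref{eq:restore} and \eqref{eq:project} over late $k$, and divide by the divergent sum of the $\beta_ka_k$. As the run is bounded, any limit point $\bar w$ of the weighted averages of the $w_k$ satisfies
\begin{equation}
-\bar w\in\spn\{\nabla c_i:i\in I\}. \label{eq:average}
\end{equation}
Under the hypotheses of (e), the span may be replaced by the cone of these vectors, which is closed.

For $\ell_2$, $|c(p)|\le C\eta$, and $p$ is within $C\eta$ of $\mathbb A_i$ for each $i\in I$. Also $-p/\n p$ is within $C\eta$ of the span or cone. There are finitely many points $p$, regions, spans and cones. For small $\eta$, all these quantities must therefore vanish.

For polyhedral $d$, let $\mathbb W'$ be the set of vectors used infinitely often as $w_k$. Then $\bar w\in\operatorname{conv}\mathbb W'$. The continuous nonnegative function
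\[
G(x)=|c(x)|+\sum_{i\in I}\dist(x,\mathbb A_i)+\sum_{w\in\mathbb W'}\big(d(x)-w^Tx\big)
\]
is at most $C\mu_i$ at late iterates, for each index $i$ in Lemma~\ref{lem:settle}. There are finitely many such functions, and the run lies in a fixed compact ball. So for small $\eta$, $G$ has a zero $x^*$. If $\beta_k\to0$, the limit of the run is such a zero. Any zero is stationary by \eqref{eq:average}.

It remains to identify $d(x^*)$. For each possible pair $(I,\mathbb W')$, fix in advance one relation $\sum\theta_ww+\sum\lambda_i\nabla c_i=0$ with convex weights $\theta_w$. The affine function $\sum\theta_ww^Tx+\sum\lambda_ic_i(x)$ is constant. It equals $d(x^*)$ at $x^*$, and it equals $v+O(\eta)$ at late iterates. Both $d(x^*)$ and $v$ thus range over fixed finite sets, so they coincide for small $\eta$.
\end{proof}

The last lemma turns descent over short windows into a bound on every late iterate.

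\begin{lemma}\label{lem:trap}
For each $A\ge1$ there are an integer $T$ and numbers $\Lambda>0$ and $\eta_0\in(0,1)$, with $(1-\eta_0)^{-T}\le2$, that have the following property. Let $h_k$ be bounded, $u_k\ge0$, $B_k>0$ and $\sum B_k=\infty$. Suppose that for late $i$,
\[
|B_{i+1}/B_i-1|\le\eta_0,\qquad|h_i|\le Au_i,\qquad|u_{i+1}-u_i|\le AB_i,
\]
and that
\begin{equation}
h_{i+S}\le h_i-(S/A-A)B_i \label{eq:far}
\end{equation}
whenever $1\le S\le T$ and $u_k>AB_i$ for all $i\le k\le i+S$. Then $u_k\le\Lambda B_k$ for late $k$.
\end{lemma}
\begin{proof}
Put $T_0=\lceil A(A+2)\rceil$ and $\Lambda_0=6A^2T_0$. Choose $T$ with $T/A-A>3\Lambda_0$. Choose $\eta_0$ so that, in addition, $B_k$ varies by a factor of at most $1+1/\Lambda_0$ over $T_0$ steps. If a window $[i,i+S]$ with $S\le T$ contains an index $k$ with $u_k>6ASB_k$, then $u>AB_i$ on the whole window, and \eqref{eq:far} applies. In particular it applies to the windows of length $T_0$ that start or end at an index with $|h_k|>\Lambda_0B_k$.

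If $h_k<-\Lambda_0B_k$, then $h_{k+T_0}\le h_k-2B_k<-\Lambda_0B_{k+T_0}$. Iterating forward drives $h$ to $-\infty$, which is impossible. If $h_k>\Lambda_0B_k$, then $h_{k-T_0}\ge h_k+B_k>\Lambda_0B_{k-T_0}$. Iterate backward to the index where the hypotheses begin. This shows that $\sup h$ is at least a sum $\sum_lB_{k-lT_0}$, which tends to infinity with $k$. Hence $|h_k|\le\Lambda_0B_k$ for late $k$.

By the choice of $T$, \eqref{eq:far} now fails for $S=T$ and late $i$. So $u_k\le6ATB_k$ for late $k$.
\end{proof}

When we apply this lemma, we use only that $B_k$ varies by a factor of at most $2$ on a window. The constant $A$ is therefore fixed before $T$ and $\eta_0$.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Lemmas~\ref{lem:settle} and~\ref{lem:stationary} give $x^*$ and parts (a) and (e).

\textbf{Part (c), polyhedral norms.} Put $h_k=d(x_k)-v$, $u_k=|h_k|$ and $B_k=\beta_k$. On a late window starting at $i$, Lemmas~\ref{lem:feasible} and~\ref{lem:descent} allow the scale $r=C\beta_i$. At a critical step, $d(y_k)$ lies in $\mathbb V$ and within $C\eta$ of $v$. So it equals $v$, and $u_k\le C\beta_i$. If instead $u_k>A\beta_i$ throughout the window, with $A$ large, then no step is critical. In that case \eqref{eq:poly} gives $h_{i+S}\le h_i-\gamma S\beta_i+C\beta_i$. Lemma~\ref{lem:trap} yields $|h_k|\le C\beta_k$, and Lemma~\ref{lem:feasible} bounds $|c(x_k)|$.

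\textbf{Part (c), $\ell_2$.} The projections onto two distinct flats are distinct affine maps. So outside a finite union of proper affine subspaces, $x_0$ has distinct projections onto distinct flats. Let $E$ be the unique flat with $p_E=p$. If $H\in\mathcal H$ contains $p$, then $p_{E\cap H}=p$, and so $H\supset E$. For small $\eta$, every hyperplane used late contains $p$, and hence contains $E$. Therefore
\[
T_Ex_{k+1}=(1-\tau_k)T_Ex_k,
\]
and $\n{T_Ex_k}\le\exp(-\gamma\sum_{j<k}\beta_j)$ for late $k$.

Put $\hat x_k=x_k-T_Ex_k$. The linear map $x\mapsto x-T_Ex$ fixes the normals of these hyperplanes and preserves distances to them. Thus $\hat x_k$ also evolves by normal moves and by scalings with factor $1-\tau_k$, and \eqref{eq:l2} holds for its snaps. Let
\[
u_k=\n{\hat x_k-p}=\dist(\hat x_k,E),\qquad h_k=\n{\hat x_k}^2-\n p^2,\qquad B_k=\beta_k,
\]
and use the scale $r=C\beta_i$ on a late window. If $u_k>Kr$, the snap $(y,F)$ of $\hat x_k$ has $F\ne E$. Then $p_F\ne p$ and $\n{y-p_F}\ge\sigma$. Since $\Phi(\hat x_k)=\n{\hat x_k}^2+O(r)$, this gives \eqref{eq:far}. Lemma~\ref{lem:trap} yields $u_k\le C\beta_k$. Finally, $\n{x_k-p}\le u_k+\n{T_Ex_k}$.

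\textbf{Part (b), polyhedral norms.} For late $i$ we have $\mu_i\le C\beta_i$. At the corresponding scale, (c) gives $d(y_i)\le v+C\beta_i$. Let $j\ge i$ be the first critical step. Then $d(y_j)=v$, so $\sum_{k=i}^{j-1}\beta_k\le C\beta_i$ and $\n{x_j-x_i}\le C\beta_i$. The sequence $d(y_k)$ is nonincreasing and eventually equals $v$, so it equals $v$ for all $k\ge j$. Now \eqref{eq:diam} gives $\n{x_j-x^*}\le C\beta_i$.

\textbf{Part (b), $\ell_2$.} Here $x_0$ is arbitrary. Fix a late $k$, and let $i=\lceil k/2\rceil$, so that $\beta_i\le2\beta_k$. Use the scale $r=C\beta_i$ for all $j\ge i$. Put $R=Kr$ and $W_j=\Phi(x_j)-\n p^2$. Since $x_j\to p$, we have $W_j\le\sigma^2$, and each step $j\ge i$ is of one of two types:
\begin{itemize}
\item $p_{F_j}=p$, in which case $W_j=\n{y_j-p}^2-r_{F_j}^2$;
\item $p_{F_j}\ne p$, in which case $\n{y_j-p_{F_j}}\ge\sigma$.
\end{itemize}
In both cases \eqref{eq:l2} gives $W_{j+1}\le(1-\tau_j)W_j$. Hence $W_k\le\sigma^2\exp(-\gamma\sum_{j=i}^{k-1}\beta_j)\le R^2$ for late $k$, because $\nu<1$.

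The first type occurs infinitely often, since $\Phi$ is bounded below. At such steps $W_j\ge-R^2$, so by monotonicity $W_j\ge-R^2$ for all $j\ge i$. Thus $W_k-W_{k+1}\le2R^2=O(\beta_k^2)$. A step of the second type would lower $W$ by at least $\gamma\sigma^2\beta_k$. So step $k$ is of the first type, $\n{y_k-p}^2\le2R^2$, and $\n{x_k-p}\le3R\le C\beta_k$.

\textbf{Part (d).} A local optimum has $c(\bar x)=0$, since otherwise one could move toward $x_0$. For small $\epsilon$, the compact shell $\{\epsilon\le\n{x-\bar x}\le2\epsilon\}$ contains no point with $c=0$ and $d\le d(\bar x)$. By Lemmas~\ref{lem:feasible} and~\ref{lem:descent}, the run satisfies $|c(x_k)|\le C\mu_0$ and $d(x_k)\le d(x_1)+C\mu_0$, and its steps have length at most $C\mu_0$. If $\n{x_1-\bar x}+\sup\beta_k$ is small, the run can neither enter the shell nor jump over it.

Since $\epsilon$ is arbitrary and $\mathbb P$ and $\mathbb V$ are finite, Lemma~\ref{lem:settle} forces $p=\bar x$ for $\ell_2$, and $v=d(\bar x)$ for polyhedral $d$. In the polyhedral case, if $\beta_k\to0$, the limit is a feasible point near $\bar x$ with the same norm. So it is $\bar x$.
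\end{proof}

\section{Proving Thm.~\ref{thm:analytic}}
\label{app:analytic}

\begin{lemma}\label{lem:generic}
For almost every $x_0$ the following holds at every point $x^*$. Let $I=\{i:c_i(x^*)=0\}$ and $g_i=\nabla c_i(x^*)$, and suppose that $x^*-x_0\in\spn\{g_i:i\in I\}$.
\begin{enumerate}
\item[(i)] Near $x^*$, the set $\mathbb M=\{c_i=0\ \forall i\in I\}$ is an analytic manifold. Its normal space at $x^*$ is $N=\spn\{g_i:i\in I\}$. The point $x^*$ is a nondegenerate critical point of $\n{x-x_0}^2$ on $\mathbb M$.
\item[(ii)] If $I'\subset I$ and $x^*-x_0\in\spn\{g_i:i\in I'\}$, then this span is $N$, and $\{c_i=0\ \forall i\in I'\}$ coincides with $\mathbb M$ near $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $J$ of pieces, let $\mathbb M_J$ be the manifold of points where the $c_i$, $i\in J$, vanish and have independent gradients. Let $Z_J\subset\mathbb M_J$ consist of the points at which some piece vanishes without vanishing on the whole connected component. By analyticity, $Z_J$ is null in $\mathbb M_J$. The map
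\[
\Psi_J:\mathbb M_J\times\R^J\to\R^n,\qquad\Psi_J(x,\lambda)=x+\sum_{i\in J}\lambda_i\nabla c_i(x),
\]
is a smooth map between $n$-dimensional manifolds. Its critical values form a null set by Sard's theorem, and $\Psi_J(Z_J\times\R^J)$ is null too. Exclude these sets for all $J$.

Given $I'$ as in (ii), choose $J\subset I'$ indexing a basis of the span. Then $x^*\in\mathbb M_J\setminus Z_J$. So all $c_i$ with $i\in I$ vanish on $\mathbb M_J$ near $x^*$, and $\mathbb M=\mathbb M_J$ there. This proves (ii) and the first two claims of (i). A critical point of the squared distance is degenerate exactly when the endpoint map of the normal bundle, here $\Psi_J$, is singular at the corresponding normal vector \citep[\S6]{milnor1963}. This has been excluded.
\end{proof}

Fix such an $x_0$ and translate it to $0$. Constants may now depend on $\mathbb B$, $m$, $\theta$ and $\nu$. While the run is in $\mathbb B$, we have $|c(x_{k+1})|\le\theta|c(x_k)|+C\beta_k$. Since $\beta_j/\beta_k\le1+k-j$ for $j\le k$, it follows that
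\[
|c(x_k)|\le\theta^{k-1}|c(x_1)|+C\beta_k.
\]
Before the first index with $\theta^{k-1}|c(x_1)|\le\beta_k$, the moves have total length $O(|c(x_1)|)$. From that index on, $|c(x_k)|\le C\beta_k$. Once $\beta_k$ is also small, the iteration takes the form
\begin{equation}
x_{k+1}=x_k-\tau_k\Big(x_k+\sum_i\lambda_{k,i}\nabla c_i(x_k)+O(\beta_k)\Big),\qquad\gamma\beta_k\le\tau_k\le C\beta_k. \label{eq:form}
\end{equation}
Here $|\lambda_{k,i}|\le\bar\lambda$ for a constant $\bar\lambda$. Moreover $\lambda_{k,i}\ne0$ only if piece $i$ is used in iteration $k$, and then $|c_i(x_k)|\le C\beta_k$.

Let $\mathbb S$ be the set of $x\in\mathbb B$ with $c(x)=0$ and $x+\sum_{i:c_i(x)=0}\lambda_i\nabla c_i(x)=0$ for some $|\lambda_i|\le\bar\lambda$. This set is compact.

It is also finite. Suppose that points of $\mathbb S$ converge to $x^*$, and pass to a subsequence on which the set $I'$ of vanishing pieces is constant. The multipliers are bounded, so $x^*\in\spn\{g_i:i\in I'\}$. By Lemma~\ref{lem:generic}(ii), the late points lie on $\mathbb M$, and they are critical for $\n x^2$ on it. By nondegeneracy they equal $x^*$.

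A \emph{stretch} is a finite run of consecutive iterations in $\mathbb B$ that obey \eqref{eq:form}. Its \emph{duration} is the sum of its $\tau_k$.

\begin{lemma}\label{lem:stretch}
For each $\epsilon>0$ there is $\delta>0$ such that the following holds for every stretch with $\beta_k\le\delta$ and duration at most $2$. The norm $\n{x_k}$ never exceeds its initial value by more than $\epsilon$. If the duration is at least $1$, then either the stretch \emph{rests}, meaning that it stays within $\epsilon$ of one point of $\mathbb S$, or its final norm is at least $\delta$ below its initial norm.
\end{lemma}
\begin{proof}
Otherwise take counterexamples with $\delta\to0$, and interpolate them linearly in the time $\sum\tau_k$. Along a subsequence, the interpolants converge uniformly to a Lipschitz curve $x(t)$, and the piecewise constant multipliers converge weak-$*$ to some $\lambda_i(t)$. In the limit, $c(x(t))=0$ and
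\[
\dot x=-x-\sum_i\lambda_i(t)\nabla c_i(x),\qquad|\lambda_i|\le\bar\lambda,
\]
with $\lambda_i=0$ almost everywhere on $\{t:c_i(x(t))\ne0\}$. Almost everywhere on $\{t:c_i(x(t))=0\}$ we have $\nabla c_i(x)^T\dot x=0$. Hence $\frac{d}{dt}\n x^2=-2\n{\dot x}^2$. So the norm does not increase. If it does not decrease either, over a duration of at least $1$, the curve is a constant point of $\mathbb S$. This contradicts the choice of the counterexamples.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:analytic}]
\textbf{Convergence.} Cut the late part of the run into consecutive stretches of duration in $[1,2]$, and fix a small $\epsilon$. Infinitely many stretches rest, since the norm is bounded below. If two successive resting stretches are near $p$ and $p'$, then $\n{p'}\le\n p+2\epsilon$. As $\mathbb S$ is finite, this means $\n{p'}\le\n p$. These values therefore stabilize, and the norms of all late endpoints lie in an interval of length $2\epsilon$.

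Since $\epsilon$ is arbitrary, the endpoint norms converge. So for each $\epsilon$, all late stretches rest. Consecutive stretches share an endpoint, and hence rest near the same point. Thus $x_k\to x^*\in\mathbb S$. Late moves use only pieces active at $x^*$, and averaging \eqref{eq:form} as in \eqref{eq:average} shows that $x^*$ is stationary.

\textbf{Attraction.} Choose a closed ball of radius $2\rho$ about $\bar x$ inside $\mathbb B$. Take it so small that it contains no other point of $\mathbb S$, and that $\bar x$ is the unique minimizer of the norm on $\{c=0\}$ within it. For small $\epsilon<\rho$, no point of the shell $\{\rho\le\n{x-\bar x}\le2\rho\}$ has both $|c|\le\epsilon$ and $\n x\le\n{\bar x}+2\epsilon$.

If $\n{x_1-\bar x}+\beta_1$ is small, the first stretch starts within $\epsilon$ of $\bar x$, the steps are shorter than $\rho$, and $|c(x_k)|\le\epsilon$. By Lemma~\ref{lem:stretch} and induction, every stretch starts with norm at most $\n{\bar x}+\epsilon$ and stays below $\n{\bar x}+2\epsilon$. So the run never reaches the shell, and its limit in $\mathbb S$ is $\bar x$.

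\textbf{Rate normal to $\mathbb M$.} Take $I$, $g_i$, $\mathbb M$ and $N$ from Lemma~\ref{lem:generic} at $x^*$. Let $\pi$ be the nearest-point projection onto $\mathbb M$, which is smooth near $x^*$. Let $Q$ be the orthogonal projector onto $N$, and put $U_k=Q(x_k-\pi(x_k))$. Then $\n{U_k}$ is comparable to $\dist(x_k,\mathbb M)$, and $c_i(x_k)=g_i^TU_k+o(\n{U_k})$ for $i\in I$. The map $x\mapsto Q(x-\pi(x))$ has derivative $Q$ at $x^*$, and $x^*\in N$. So \eqref{eq:form} gives
\begin{equation}
U_{k+1}=U_k-\tau_k\Big(x^*+\sum_{i\in I}\lambda_{k,i}g_i+o(1)\Big), \label{eq:normal}
\end{equation}
where $\lambda_{k,i}\ne0$ only if $|g_i^TU_k|\le C\beta_k+o(\n{U_k})$.

We use snaps in the space $N$, for the hyperplanes $g_i^\perp\cap N$ with $g_i\neq0$. By Lemma~\ref{lem:generic}(ii), $T_Fx^*\ne0$ for every flat $F\ne\{0\}$.

Fix $\epsilon\in(0,1]$ and group the late iterations into blocks. Given $k_l$, put $B_l=\beta_{k_l}+\epsilon\n{U_{k_l}}$, and let $k_{l+1}$ be the first index with $\sum_{k_l\le k<k_{l+1}}\beta_k\ge B_l$. This sum is at most $2B_l$. Over the block, $U$ changes by at most $CB_l$ and $\beta$ changes by $o(B_l)$. Thus $B_l\to0$, $\sum B_l=\infty$, and $|B_{l+1}/B_l-1|\le C\epsilon+o(1)$. Put $u_l=\n{U_{k_l}}$ and $h_l=x^{*T}U_{k_l}$.

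Consider a bounded number $S$ of blocks, starting at a late $l$, on which $B$ varies by a factor of at most $2$. Deleting the $o(1)$ terms from \eqref{eq:normal} changes the trajectory over these blocks by $o(B_l)$. The corrected trajectory consists of moves $-\tau_kx^*$ and of normal moves at scale $r=CB_l$. Here $C$ is independent of $\epsilon$ and $S$, because $o(\n{U_k})\le\epsilon\n{U_k}$ for late $k$.

Suppose that $u_j>AB_l$ for $l\le j\le l+S$, with $A$ large. Then no snap has flat $\{0\}$, and Lemma~\ref{lem:snap}(ii) and (iii) give $h_{l+S}\le h_l-\gamma SB_l+CB_l$. So Lemma~\ref{lem:trap} applies, with $A$ independent of $\epsilon$. Choose $\epsilon$ with $C\epsilon<\eta_0$ and $\Lambda\epsilon\le1/2$. We obtain $u_l\le\Lambda(\beta_{k_l}+\epsilon u_l)$, and hence $u_l\le2\Lambda\beta_{k_l}$. Therefore $B_l=O(\beta_{k_l})$, and $\dist(x_k,\mathbb M)=O(\beta_k)$ at all indices $k$.

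\textbf{Rate along $\mathbb M$.} Let $\pi_k=\pi(x_k)$, and let $T_y$ be the tangent projector of $\mathbb M$ at $y$. It is the derivative of $\pi$ at $y$, and it annihilates $\nabla c_i(y)$ for $i\in I$. By \eqref{eq:form} and the normal rate,
\[
\pi_{k+1}=\pi_k-\tau_kT_{\pi_k}\pi_k+O(\beta_k^2).
\]
In the coordinates $\xi_k=T_{x^*}(\pi_k-x^*)$, this reads
\[
\xi_{k+1}=\xi_k-\tau_k\big(H\xi_k+o(\n{\xi_k})+O(\beta_k)\big),
\]
where $H$ is the symmetric invertible Hessian of $\n x^2/2$ on $\mathbb M$ at $x^*$. If $\mathbb M$ is a point there is nothing to prove.

Let $\omega$ be the smallest absolute eigenvalue of $H$. Let $e_k^+$ and $e_k^-$ be the norms of the components of $\xi_k$ in the positive and negative eigenspaces. Put $f_k^\pm=2e_k^\pm-e_k^\mp$. For late $k$,
\[
f_{k+1}^+\le(1-\tfrac\omega2\tau_k)f_k^++C\tau_k\beta_k,\qquad
f_{k+1}^-\ge(1+\tfrac\omega2\tau_k)f_k^--C\tau_k\beta_k.
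\]
If $f_k^->2C\beta_k/\omega$ for a late $k$, then $f^-$ is nondecreasing from there on, which contradicts $\xi_k\to0$. So $f_k^-\le C'\beta_k$ for a constant $C'$.

Since $\beta_k-\beta_{k+1}=o(\tau_k\beta_k)$, the first inequality gives $f_{k+1}^+-C'\beta_{k+1}\le(1-\frac\omega2\tau_k)(f_k^+-C'\beta_k)$ once $C'$ is large enough. The product of these factors is $o(\beta_k)$, because $\nu<1$. So $f_k^+\le2C'\beta_k$ for late $k$. Finally, $\n{\xi_k}\le e_k^++e_k^-=f_k^++f_k^-\le3C'\beta_k$. Together with the normal rate, this gives $\n{x_k-x^*}=O(k^{-\nu})$.
\end{proof}

\end{document}
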